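# Exact Invariances on the Pixel Grid with Finite Stencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Translations, rotations, scalings, shears and all other polynomial vector fields can be discretized on the square pixel grid so that their commutation relations hold exactly. The discrete generators are real and skew-symmetric, their stencils do not grow with the resolution, and they are accurate to any prescribed order. They yield an exact orthogonal action of the affine group on pixel images, and invariant kernels that separate its orbits. Two no-go theorems show that the usual discretizations cannot do this: their invariants lose the Fourier phase, and on any grid the usual rotation generator needs a correction as large as the image is wide.

## Description

### Field of the Work

This paper concerns the action of continuous symmetries on pixel data, and its use in kernel-based methods.

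### Background

Burges proposed building invariant kernels by solving differential equations (C.J. Burges, *Incorporating invariances by preprocessing for kernel-based methods*, EP 0 867 831 A2, 1998). Each symmetry supplies a first-order operator on functions of the pixels. One closes these operators under commutators, and each independent operator in the closure costs one degree of freedom. Burges solved the case of one translation. He also observed that his interpolated shifts do not form a group, and proved that only functions of the pixel sum are invariant under all of them.

For several symmetries, the method depends on the commutators of the *discretized* generators. Any error in a commutator, however small, is imposed as a further symmetry. One therefore wants generators that are local, that conserve the image norm, and that satisfy the continuum commutation relations exactly. Earlier discretizations obtain two of these three properties.

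Umbral calculus gives exact relations with one-sided differences (see Y. Smirnov and A. Turbiner, *Mod. Phys. Lett. A* 10:1795, 1995; and D. Levi, P. Tempesta and P. Winternitz, Lorentz and Galilei invariance on lattices, hep-th/0310013). These generators are not skew-symmetric, and the latter authors explicitly give up the group action. Band-limited interpolation gives exact rigid motions with infinite stencils (see D. Grimmer, arXiv:2204.02276). The finite oscillator gives unitary, nonlocal rotations about the image center (see *Unitary rotation of pixellated polychromatic images*, arXiv:2203.05715).

The closest result is negative. Górski and Szmigielski considered finite stencils with $[D,X]=1$, where $D$ has constant weights and $X$ has weights affine in position. They proved that $D$ must be one-sided (A.Z. Górski and J. Szmigielski, On pairs of difference operators satisfying $[D,X]=\mathrm{Id}$, hep-th/9703015, Theorem 2). Related lattice obstructions also assume translation invariance (see H.B. Nielsen and M. Ninomiya, *Nucl. Phys. B* 185:20, 1981; and M. Kato, M. Sakamoto and H. So, *JHEP* 05:057, 2008).

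### Summary

The main result, Theorem 3, is that the three properties are compatible. It holds in every dimension, to every order of accuracy, and for all polynomial vector fields at once. We know of no earlier such discretization even for the rigid motions of the plane.

Theorem 1 shows what is lost without exactness. With centered differences of any order, a continuous feature invariant under shifts, rotation and zoom depends only on the power spectrum.

Theorem 2 gives the cost of exactness, with no periodicity assumption on the grid or the weights. Across $n$ pixels, an exact rotation generator must differ from the usual formula by weights of order at least $n$. Theorem 3 achieves $n^{1+\epsilon}$.

### Brief Description of the Table

The table compares the discretizations mentioned above.

| Discretization | Exact for | Finite stencil | Conserves norm |
|---|---|---|---|
| Centered differences | translations | yes | yes |
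| One-sided umbral | all polynomial fields | yes | no |
| Band-limited | rigid motions, on a subspace | no | yes |
| Finite oscillator | rotations about the center | no | yes |
| Theorem 3 | all polynomial fields | yes | yes |

## Detailed Description

### Introduction

A pixel image is a real sequence $I\in\ell^2(\mathbb Z^d)$. A function $f$ in the Schwartz space $\mathcal S$ is sampled at spacing $h$ by

$$(S_hf)_j=h^{d/2}f(hj).$$

A *stencil of radius $w$* is a matrix whose entries, or *weights*, vanish between pixels more than $w$ apart. The weights may vary from pixel to pixel. Identities between unbounded operators are understood on $\mathcal S$ or on the space $\mathbf s$ of rapidly decreasing sequences.

A diffeomorphism $g$ and a vector field $v$ act on continuous images by

$$T(g)f=|\det Dg^{-1}|^{1/2}\,f\circ g^{-1},\qquad L_v=\tfrac12\sum_k(v_k\partial_k+\partial_kv_k).$$

Thus $T(g)$ is orthogonal, $L_v$ is skew, and $[L_v,L_{v'}]=L_{[v,v']}$.

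The Hermite functions $\psi_n$ form an orthonormal basis of $L^2(\mathbb R)$, with

$$2^{-1/2}(x+\partial)\psi_n=\sqrt n\,\psi_{n-1},\qquad \tfrac12(x^2-\partial^2-1)\psi_n=n\psi_n. \tag{1}$$

Hermite expansion is a topological isomorphism from $\mathcal S$ onto the rapidly decreasing sequences (see M. Reed and B. Simon, *Methods of Modern Mathematical Physics I*, Appendix to V.3). In particular, each Schwartz seminorm of $\psi_n$ grows at most polynomially in $n$.

### Multiple Symmetries on a Grid

**Definition:** A *scheme* for a Lie algebra of vector fields assigns to each field $v$, linearly, a stencil $L_v^h$ that approximates $L_v$ on sampled functions and has radius independent of $h$. It is *conservative* if every $L_v^h$ is skew. It is *exact* if $[L_v^h,L_{v'}^h]=L_{[v,v']}^h$.

Burges's condition on a feature $F$ is $dF(I)[L_v^hI]=0$. We use its integrated form, invariance under $\exp(tL_v^h)$, which makes sense for continuous $F$.

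A finite picture is given an unlimited blank border. This cannot be avoided. If finite skew matrices satisfy the relations of the rigid motions,

$$[P,Q]=0,\qquad [P,J]=Q,\qquad [Q,J]=-P, \tag{2}$$

then $\operatorname{Tr}(P^2+Q^2)=\operatorname{Tr}(Q[P,J]-P[Q,J])=0$, so $P=Q=0$.

### A Simple Example: The Three-Point Scheme

Fix a positive integer $M$ and put $\delta=1/(hM)$. On a column of pixels define

$$(aI)_j=\begin{cases}\sqrt{M+j+1}\;I_{j+1},& j\ge -M,\\ \sqrt{-M-j}\;I_{j-1},& j<-M,\end{cases}$$

and set

$$Y=\frac a{\sqrt M},\qquad D=\frac{Y-Y^T}{2h},\qquad X=\frac{Y+Y^T-2}{\delta}. \tag{3}$$

**Definition:** A pair $(X,D)$ is *standard* if there is a unitary $\Omega:L^2(\mathbb R;\mathbb C^2)\to\ell^2(\mathbb Z;\mathbb C)$ that restricts to a topological isomorphism $\mathcal S\to\mathbf s$ and satisfies $X\Omega=\Omega x$ and $D\Omega=\Omega\partial$.

**Lemma 1:** *The pair (3) is standard. In particular, $[D,X]=1$.*

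**Proof:** Number each of the half-lines $j\ge-M$ and $j<-M$ from its endpoint, and identify its $n$th pixel with $\psi_n(q)$. By (1), $a$ becomes $(q+\partial_q)/\sqrt2$. Then $X=h\sqrt{2M}\,q-2hM$ and $D=(h\sqrt{2M})^{-1}\partial_q$. An affine change of variable turns these into $x$ and $\partial$. ∎

Banded matrices with this commutator are classical, and their limits at large index appear in matrix models (see M.R. Douglas, *Phys. Lett. B* 238:176, 1990). Here we read the Hermite coefficients of large index as pixel values. With $r(x)=\sqrt{1+\delta x}$, the action on samples at $x=hj>-1/\delta$ is

$$Df(x)=\frac{r(x+h)f(x+h)-r(x)f(x-h)}{2h},$$

$$Xf(x)=\frac{r(x+h)f(x+h)+r(x)f(x-h)-2f(x)}{\delta}.$$

For $h\le\delta\to0$ and bounded $x$, Taylor's theorem gives $Df=f'+O(\delta)$ and $Xf=xf+O(\delta)$. The matrix $X$ contains a second difference with the large weight $1/\delta$. Like Wilson's term in lattice field theory, it has little effect on smooth data.

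Use one copy of (3) along each axis of the plane. Then $D_1$, $D_2$ and $X_1D_2-X_2D_1$ are skew, fit in a $3\times3$ stencil, converge to the generators of rigid motions, and satisfy (2) exactly.

The example raises three questions. Does exactness matter for the invariants? Are large weights necessary? Can the accuracy be made arbitrarily high? The next three sections answer all three affirmatively.

### A No-Go Theorem for Uniform Schemes

In this section $d=2$, the pixel spacing is $1$, and $\hat I(\omega)=\sum_jI_je^{-ij\cdot\omega}$. A real skew convolution of finite radius multiplies $\hat I$ by $ic(\omega)$, where $c$ is a real odd trigonometric polynomial. Call $c$ its *response*.

**Definition:** A scheme is *uniform* if it has the following form. The field $\partial_k$ is represented by such a convolution $P_k$, with response $\sigma_k=\omega_k+O(|\omega|^3)$. Each linear field $x\mapsto Ax$ is represented by

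$$C_0+\tfrac12\sum_{k=1}^2(x_kC_k+C_kx_k), \tag{4}$$

where the $C_k$ are such convolutions, with responses satisfying $c:=(c_1,c_2)=A^T\omega+O(|\omega|^3)$.

The scheme is *separable* if $\sigma_k=\sigma(\omega_k)$ and each $x_k\partial_l$ is replaced by $\frac12(x_kP_l+P_lx_k)$.

On the Fourier side, (4) is $ic_0-c\cdot\nabla-\frac12\operatorname{div}c$. Its one-parameter group therefore composes $\hat I$ with the flow of $-c$ on the torus and multiplies by a smooth nonvanishing function.

Let $\zeta_t$ be the flow of $c$ for the zoom, $A=1$. Define the *passband* by

$$\Pi=\{\omega:\ \zeta_t\omega\to0\text{ as }t\to-\infty\}.$$

It is an open neighborhood of $0$. The standard centered difference of order $2r$ has response

$$\sigma(t)=\sin t\,\sum_{k<r}\frac{(2k)!!}{(2k+1)!!}\sin^{2k}(t/2),$$

which is positive on $(0,\pi)$. For the corresponding separable schemes $\Pi=(-\pi,\pi)^2$, so the following theorem applies to all images.

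**Theorem 1:** *Let $F$ be continuous on $\ell^2(\mathbb Z^2)$. Suppose that it is invariant under the one-parameter groups of either*

*(i) the six affine generators of a uniform scheme, or*

*(ii) the shifts, rotation and zoom of a separable scheme.*

*If $\hat I$ and $\hat I'$ vanish almost everywhere off $\Pi$ and $|\hat I|=|\hat I'|$, then $F(I)=F(I')$.*

**Proof:** Let $\mathcal A$ be the set of real odd continuous functions $\phi$ on the torus such that every multiplier $e^{it\phi}$ preserves $F$. This is a vector space containing $\sigma_1$. Conjugating by the groups of (4) shows that $\mathcal A$ is stable under composition with their flows.

By Poincaré's theorem, an analytic field $\omega+O(|\omega|^2)$ is analytically conjugate to its linear part near $0$ (see V.I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, Chapter 5). Extending along the flow gives an analytic diffeomorphism $\kappa:\Pi\to\mathbb R^2$ with $D\kappa(0)=1$ and $\kappa\circ\zeta_t=e^t\kappa$. It is odd, since $\kappa=\lim_{t\to\infty}e^t\zeta_{-t}$.

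Use $z=\kappa(\omega)\in\mathbb R^2=\mathbb C$ as the coordinate on $\Pi$, and put $q=\sigma_1\circ\kappa^{-1}$. This function is odd, analytic, bounded and nonconstant. It is thus not a polynomial, and its Taylor series has nonzero homogeneous terms of arbitrarily large odd degree.

Let $\chi$ be a composition of the flows, and let $A=D\chi(0)$. As $t\to\infty$, the functions $\sigma_1\circ\zeta_t\circ\chi\circ\zeta_{-t}\in\mathcal A$ converge to $q(Az)$, locally uniformly in $z$. The matrices $A$ so obtained form a group $H$. It is $GL^+(2)$ in case (i), and the group of rotations and dilations in case (ii).

For each odd integer $m$, there is an $A\in H$ for which

$$q_m(r)=\int_0^{2\pi}q\big(A(re^{i\theta})\big)e^{-im\theta}\,d\theta$$

is not identically zero. To see this, take a nonzero Taylor term of degree $k\ge|m|$. In case (i), its transforms span all forms of degree $k$, since these forms are an irreducible representation of $H$. In case (ii), $\kappa$ acts coordinatewise, so the term is a multiple of $r^k\cos^k\theta$, which contains every odd frequency up to $k$.

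Now let $\mu$ be a finite signed measure on an annulus $1/n\le|z|\le n$ that annihilates $\mathcal A$. It annihilates $q(A(\lambda e^{i\theta}z))$ for all $\lambda>0$ and all $\theta$. Taking the $m$th Fourier coefficient in $\theta$ gives

$$\int q_m(\lambda|z|)\,e^{im\arg z}\,d\mu(z)=0.$$

Since $|q_m(r)|\le C\min(r,1)$, we may integrate against $\lambda^{-s-1}d\lambda$ when $0<\operatorname{Re}s<1$. The result is

$$\left(\int_0^\infty q_m(r)r^{-s-1}dr\right)\left(\int|z|^se^{im\arg z}d\mu\right)=0.$$

The first factor is analytic and, by uniqueness of the Mellin transform, not identically zero. The second is entire, so it vanishes for all $s$.

The functions $|z|^se^{im\arg z}$ with $m$ odd span a dense subspace of the odd continuous functions on the annulus. By the Hahn–Banach theorem, $\mathcal A$ is uniformly dense among the real odd continuous functions there.

Finally, the images are real, so $\hat I'=e^{i\vartheta}\hat I$ with $\vartheta$ bounded, measurable and odd. By the density just proved, there are $\phi_n\in\mathcal A$ converging to $\vartheta$ almost everywhere on $\Pi$. Then $e^{i\phi_n}\hat I\to\hat I'$ in $L^2$, and continuity gives $F(I)=F(I')$. ∎

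With these schemes, an invariant feature cannot distinguish a picture in the passband from the same picture with its Fourier phases scrambled. Higher resolution and higher order do not help.

### A No-Go Theorem for Arbitrary Grids

Now let the pixels be any family of points $z=(x,y)$ in the plane, with at most $\nu$ in each unit disc. Points may repeat, which allows several channels. Write $x,y$ also for the diagonal coordinate matrices. Write $\operatorname{Tr}_R$ for the sum of the diagonal entries with $|z|\le R$.

**Theorem 2:** *Let $P,Q,J$ be stencils of radius $w\ge1$, and define $B$ by*

$$J=xQ-yP+B.$$

*Let $R\ge10w$. Suppose that, in the disc of radius $2R$, the weights of $P$ and $Q$ are bounded by $K$, those of $B$ by $b$, and those of*

$$E_0=[P,Q],\qquad E_1=[P,J]-Q,\qquad E_2=[Q,J]+P$$

*by $\eta$. Then, with $C$ depending only on $\nu,w,K$,*

$$R^{-2}\left|\operatorname{Tr}_R(P^2+Q^2)\right|\le C\left(\frac{1+b}{R}+(R+b)\eta\right). \tag{5}$$

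The proof treats commutators with position as derivatives under a trace. This calculus comes from the theory of disordered solids (see J. Bellissard, A. van Elst and H. Schulz-Baldes, *J. Math. Phys.* 35:5373, 1994).

**Proof:** Put $A_x=[A,x]$ and $A_y=[A,y]$. These are commuting derivations. They preserve the radius of a stencil, enlarge its weights by at most that radius, and produce matrices with zero diagonal. Expanding the commutators with $J$ gives

$$P_xQ-P_yP+[P,B]=Q+(E_1-xE_0), \tag{6}$$

$$Q_xQ-Q_yP+[Q,B]=-P+(E_2-yE_0). \tag{7}$$

Write $A\equiv A'$ if $R^{-2}|\operatorname{Tr}_R(A-A')|$ obeys a bound of the form (5). Every product below has at most four factors, of which at most one is $B$. Three rules apply.

- Derivatives satisfy $A_x\equiv A_y\equiv0$.
- Factors may be permuted cyclically. Indeed, $\operatorname{Tr}_R[A,A']$ involves only the $O(R)$ nearby pairs of points separated by the circle $|z|=R$, and each contributes $O(1+b)$.
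- Terms containing $E_0$, a derivative of $E_0$, or a parenthesis from (6) or (7) may be dropped. Their diagonal entries are $O((R+b)\eta)$, because the parentheses will never be multiplied by $B$.

We may therefore calculate as though $P$ and $Q$ commute. Put $\alpha A=[P,A]$ and $\beta A=[Q,A]$. These operations then commute, and $(\alpha A)A'\equiv-A(\alpha A')$, with the same rule for $\beta$. Differentiating $[P,Q]$ allows the substitution

$$\alpha Q_s=\beta P_s\qquad(s=x,y). \tag{8}$$

Let $Z=Q^2P_x+P^2Q_y$. The first rule, applied to $(PQ^2)_x$, $(P^2Q)_y$, $(P^3)_x$ and $(Q^3)_y$, gives

$$PQ(Q_x+P_y)\equiv-\tfrac12Z,\qquad P^2P_x\equiv Q^2Q_y\equiv0. \tag{9}$$

Multiply (6) by $Q$ and (7) by $P$, and subtract. The terms containing $B$ disappear by cyclicity, leaving

$$P^2+Q^2\equiv Z-PQ(Q_x+P_y)\equiv\tfrac32Z. \tag{10}$$

It remains to show that $Z\equiv0$. Put

$$G=Q_xP+Q_yQ,\qquad H=P_xP+P_yQ.$$

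Multiply (6) on the left by $G$ and (7) by $H$, and subtract. The terms containing $B$ give $-(\alpha G-\beta H)B\equiv0$, by (8). The right side is $GQ+HP\equiv-\frac12Z$, by (9). Cyclically rearranging the eight remaining terms gives

$$-\tfrac12Z\equiv\sum_{s=x,y}Q_s(PP_sQ-QP_sP)+N+N', \tag{11}$$

where

$$N=(PP_xP)Q_y-(PP_yP)Q_x,\qquad N'=(QQ_yQ)P_x-(QQ_xQ)P_y.$$

For the sum, put $\alpha_+A=PA+AP$ and $\beta_+A=QA+AQ$. Then $2(PAQ-QAP)=\alpha\beta_+A-\alpha_+\beta A$. By (8),

$$2Q_s(PP_sQ-QP_sP)\equiv-(\beta P_s)(\beta_+P_s)-Q_s(\alpha_+\alpha Q_s)\equiv P_s[Q^2,P_s]-Q_s[P^2,Q_s]\equiv0.$$

For $N$, use $(P^3)_s=3PP_sP+\alpha^2P_s$ together with

$$(P^3)_xQ_y-(P^3)_yQ_x=(P^3Q_y)_x-(P^3Q_x)_y\equiv0.$$

These give

$$3N\equiv(\alpha^2P_y)Q_x-(\alpha^2P_x)Q_y\equiv P_y(\alpha\beta P_x)-P_x(\alpha\beta P_y)\equiv0.$$

Exchanging $P$ with $Q$ and $x$ with $y$ gives $N'\equiv0$. Thus (11) yields $Z\equiv0$, and (10) proves the theorem. ∎

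If $P$ and $Q$ are skew, then $-\operatorname{Tr}_R(P^2+Q^2)$ is the sum of the squared weights in the rows indexed by the disc. Suppose that the disc contains at least $cR^2$ pixels. Suppose also that $\sum_{z'}P_{zz'}(x'-x)$ averages at least $1/2$ over them, as it does when $P$ approximates $\partial_x$. The Cauchy–Schwarz inequality then bounds the left side of (5) below by a positive constant.

Two conclusions follow. An exact scheme must have $b\ge c'R-1$. If instead $b$ stays bounded, as in the usual formulas, a fixed large $R$ gives $\eta\ge c''>0$ at every resolution.

The bound $b\ge c'R-1$ has the right order. The matrices $hD_1$, $hD_2$ and $X_1D_2-X_2D_1$ built from (3), with $M=\lceil 10R\rceil$, meet these hypotheses with $\eta=0$ and $b=O(R)$.

### The General Solution

**Theorem 3:** *Fix integers $d,p\ge1$ and $0<\epsilon\le1/2$. There are constants $w,C$ such that, for every sufficiently small $h$, there is an orthogonal isomorphism*

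$$\Omega_h:L^2(\mathbb R^d;\mathbb R^{4^d})\to\ell^2(\mathbb Z^d;\mathbb R),$$

*carrying $\mathcal S$ onto $\mathbf s$, with the following properties. Scalar functions are placed in the first component, and differential operators act componentwise.*

*(a) For real $f\in\mathcal S$,*

$$\|\Omega_hf-S_hf\|\le h^p\|f\|_*.$$

*(b) Let $L$ be a real polynomial of degree $m$ in the $x_k$ and $\partial_k$. Then $L^h=\Omega_hL\Omega_h^{-1}$ is a stencil of radius $mw$, and*

$$\|L^hS_hf-S_hLf\|\le h^p\|f\|_L.$$

*(c) The weights in row $j$ of $h^\epsilon x_k^h$ and of $h\,\partial_k^h$ are bounded by $C(1+h^{1+\epsilon}|j|)^C$.*

*Here $\|\cdot\|_*$ and $\|\cdot\|_L$ are continuous seminorms on $\mathcal S$, independent of $h$.*

Each pixel carries a single real number. The additional components only describe pixel patterns other than samples of smooth images.

The proof removes the errors of (3), degree by degree, using substitutions that preserve both the commutator and the finiteness of the stencil. These substitutions are Dixmier's automorphisms (J. Dixmier, *Bull. Soc. Math. France* 96:209, 1968). Approximating a formal map by polynomial shears is an idea of Anick (D. Anick, *J. Algebra* 82:459, 1983; for the symplectic case, see A. Kanel-Belov et al., Lifting of polynomial symplectomorphisms and deformation quantization, *Comm. Algebra* 46, 2018).

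**Proof:** Until Step 4, the pixels are complex and $d=1$. Take $M=\lceil h^{-1-\epsilon}\rceil$ and $\delta=1/(hM)$. For small $h$ we have $h\le h^\epsilon/2\le\delta\le h^\epsilon$.

*Step 1: Expansions.* Let $\mathcal W$ be the complex algebra with self-adjoint generators $u,\xi,\hbar$, where $\hbar$ is central and $[u,\xi]=i\hbar$. Give these generators degrees $1,1,2$. They act on $\mathcal S$ by

$$u=\delta x,\qquad \xi=-ih\partial,\qquad \hbar=\delta h.$$

A fixed homogeneous element of degree $k$ acts as $\delta^k$ times an operator that is continuous on $\mathcal S$, uniformly in $h$.

For a sequence $I$ depending on $f$ and $h$, write $I=O_f(t)$ if every norm $\|(1+|hj|)^nI_j\|_{\ell^2}$ is at most $t$ times a Schwartz seminorm of $f$ independent of $h$. For example, $S_hf=O_f(1)$.

Call a family of stencils *tame* if its radius is bounded and its weights in row $j$ are bounded by $C(1+|j|/M)^C$. Tame families are closed under sums, products and adjoints. They preserve $O_f(t)$, since $|j|/M=\delta|hj|$.

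Let $\sum a_k$ be a formal series, where $a_k\in\mathcal W$ is homogeneous of degree $k$ and independent of $h$. Call it an *expansion* of a tame family $A$ if

$$AS_hf=S_h\Big(\sum_{k<n}a_k\Big)f+O_f(\delta^n)\quad\text{for every }n.$$

The preceding remarks show that expansions can be added and multiplied.

The matrices $Y$ and $Y^T$ of (3) have expansions

$$e^{i\xi}\sqrt{1+u}\qquad\text{and}\qquad\sqrt{1+u}\,e^{-i\xi}.$$

For $|j|\le M/2$ this is Taylor's theorem. For $|j|>M/2$ we have $1\le(2\delta|hj|)^n$, so both sides are $O_f(\delta^n)$ there. The formal commutator of the two series is $e^{i\xi}(1+u)e^{-i\xi}-(1+u)=\hbar$.

Put $U=\delta X$ and $\Xi=-ihD$. These tame Hermitian matrices thus have self-adjoint expansions $\tilde u,\tilde\xi$ satisfying

$$[\tilde u,\tilde\xi]=i\hbar,\qquad \tilde u=u+(\text{degree}\ge k),\qquad\tilde\xi=\xi+(\text{degree}\ge k), \tag{12}$$

with $k=2$.

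*Step 2: Raising the order.* For real $c,s,t$ and integers $l,m\ge0$, define a *shear* by

$$(U,\Xi)\mapsto(U-tG,\ \Xi+sG),\qquad G=c\hbar^l(sU+t\Xi)^m. \tag{13}$$

We apply it to the matrices and to their expansions. It preserves tameness and self-adjointness. It also preserves the commutator, which changes by $[sU+t\Xi,G]=0$.

The pair $(X,D)=(U/\delta,\,i\Xi/h)$ remains standard. To see this, put $\ell=su+t\xi$ and let $\phi$ be a real polynomial. The unitary $e^{i\phi(\ell)}$ is an automorphism of $\mathcal S$. For $t=0$ it multiplies by a polynomial phase. For $t\ne0$ it is conjugate, through a factor $e^{i\gamma x^2}$, to a Fourier multiplier with polynomial phase. Conjugation by this unitary sends

$$(u,\xi)\mapsto\big(u+\hbar t\phi'(\ell),\ \xi-\hbar s\phi'(\ell)\big).$$

So it suffices to take $\hbar\phi'(\ell)=-c\hbar^l\ell^m$ and replace $\Omega$ by $\Omega e^{i\phi(\ell)}$.

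**Lemma 2:** *If (12) holds for some $k\ge2$, then finitely many shears, with $c,s,t,l,m$ independent of $h$, make it hold for $k+1$.*

**Proof:** Let $\alpha,\beta$ be the terms of degree $k$ in $\tilde u,\tilde\xi$. The part of degree $k+1$ in their commutator is

$$[\alpha,\xi]+[u,\beta]=0.$$

Identify $\mathcal W$ with the commutative polynomials in $u,\xi,\hbar$ by symmetric ordering. This linear identification fixes each expression $\hbar^l(su+t\xi)^m$ and takes self-adjoint elements to real polynomials. It turns $[\,\cdot\,,\xi]$ and $[u,\,\cdot\,]$ into $i\hbar\partial_u$ and $i\hbar\partial_\xi$.

Hence $\partial_u\alpha+\partial_\xi\beta=0$. It follows that $(\alpha,\beta)=(\partial_\xi H,-\partial_uH)$ for a real polynomial $H$, homogeneous of degree $k+1$. Powers of real linear forms span the real forms of each degree in $u,\xi$. Therefore $(\alpha,\beta)$ is a finite sum of terms

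$$c\hbar^l(su+t\xi)^m\,(t,-s),\qquad 2l+m=k.$$

The shear (13) subtracts one such term in degree $k$ and changes nothing in lower degrees. Applying these shears in turn proves the Lemma. ∎

Repeat the Lemma until $k\ge(p+1)/\epsilon$, so that $\delta^k/h\le h^p$. The number of shears does not depend on $h$. We obtain a standard pair $(X,D)$ for which $\delta X$ and $hD$ are tame.

For any $n$, carrying their expansions far enough gives

$$XS_hf=S_h(x+h^pR_1)f+O_f(h^n),\qquad DS_hf=S_h(\partial+h^pR_2)f+O_f(h^n).$$

Here $R_1,R_2$ depend on $n$ and $h$, and are continuous on $\mathcal S$ uniformly in $h$. A further factor $X$ or $D$ enlarges a remainder by at most $O(h^{-1})$. Since $n$ is arbitrary, iteration gives

$$L(X,D)S_hf=S_hLf+O_f(h^p) \tag{14}$$

for every polynomial $L$ in $x$ and $\partial$.

*Step 3: The unitary agrees with sampling.* Put $g_n=\Omega^{-1}S_h\psi_n$. Equations (1) and (14) give

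$$\left\|\left(\tfrac12(x^2-\partial^2-1)-n\right)g_n\right\|\le\eta_n,\qquad \left\|2^{-1/2}(x+\partial)g_n-\sqrt n\,g_{n-1}\right\|\le\eta_n,$$

where $\eta_n=Ch^p(1+n)^C$.

Let $e_n=\int\psi_ng_n\in\mathbb C^2$. The oscillator eigenvalues are integers, so the first inequality gives $\|g_n-\psi_ne_n\|\le\eta_n$. Pairing the second with $\psi_{n-1}$ gives $|e_n-e_{n-1}|\le\eta_n$. Hence $|e_n-e_0|\le n\eta_n$.

Poisson summation gives $\|S_h\psi_0\|=1+O(h^p)$, so $|e_0|=1+O(h^p)$. Compose $\Omega$ with a constant unitary of $\mathbb C^2$ to arrange that $e_0=(|e_0|,0)$. This leaves $X$ and $D$ unchanged, and now

$$\|S_h\psi_n-\Omega\psi_n\|\le Ch^p(1+n)^C.$$

Summing the Hermite expansion of $f$ proves (a) for complex pixels.

*Step 4: Real pixels.* For every $p$ there are finite real filters $(c_k)$ and $(d_k)$ whose even translates together form an orthonormal basis of $\ell^2(\mathbb Z)$, and whose transforms

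$$m_0(t)=2^{-1/2}\sum_kc_ke^{ikt},\qquad m_1(t)=2^{-1/2}\sum_kd_ke^{ikt}$$

satisfy $m_0(0)=1$, $m_1(t)=O(t^p)$ and $|m_0|^2+|m_1|^2=1$ (I. Daubechies, *Comm. Pure Appl. Math.* 41:909–996, 1988). Thus

$$(WI)_j=\sum_k(c_k+id_k)I_{2j+k}$$

defines a real-linear isometry from $\ell^2(\mathbb Z;\mathbb R)$ onto $\ell^2(\mathbb Z;\mathbb C)$. Both $W$ and its inverse connect a complex pixel $j$ only to real pixels near $2j$.

With $\mu=m_0+im_1$, we have $WS_hf=S_{2h}\,\mu(-ih\partial)f$. Since $|\mu(t)|=1+O(t^p)$, there is a real polynomial $\theta$ with $\mu(t)-e^{i\theta(t)}=O(t^p)$. The quotient of this difference by $t^p$ is smooth, and all its derivatives grow at most polynomially.

Put $V=e^{i\theta(-ih\partial)}$. Then

$$WS_hf=S_{2h}(V+h^pR_3)f, \tag{15}$$

where $V^{\pm1}$ and $R_3$ are continuous on $\mathcal S$ uniformly in $h$.

Take $\Omega,X,D$ from Steps 1–3 at spacing $2h$. Identify $\mathbb C^2$ with $\mathbb R^4$, and define

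$$\Omega_h=W^{-1}\Omega V.$$

Equation (15) and Step 3 give (a). Since $VxV^{-1}=x+h\theta'(-ih\partial)$, we have

$$x^h=W^{-1}\big(X+h\theta'(-ihD)\big)W,\qquad \partial^h=W^{-1}DW.$$

These are real stencils of bounded radius, and they satisfy (c).

For the estimate in (b), note that $VLV^{-1}$ is a polynomial in $x$, $\partial$ and $h$. By (14) and (15), with errors measured in $\ell^2$,

$$WL^hS_hf=S_{2h}VLf+O(h^p)=WS_hLf+O(h^p).$$

The constants are Schwartz seminorms of $f$.

*Step 5: Several dimensions.* Take the real $d$-fold tensor power of $\Omega_h$. It carries $\mathcal S$ onto $\mathbf s$, since each is the completed tensor power of its one-dimensional version. The matrices $x_k^h$ and $\partial_k^h$ act along axis $k$, which gives the stencil bound and (c).

For a product of Hermite functions with multi-index $n$, and a monomial $L$, telescoping the one-dimensional estimates bounds the errors in (a) and (b) by $C_Lh^p(1+|n|)^{C_L}$. Summing Hermite expansions completes the proof of the theorem. ∎

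### The Group Action

**Corollary 1:** *The matrices $L_v^h$ form an exact conservative scheme, accurate to order $p$, for the Lie algebra of all polynomial vector fields on $\mathbb R^d$. The maps $T_h(g)=\Omega_hT(g)\Omega_h^{-1}$ are orthogonal and satisfy $T_h(g)T_h(g')=T_h(gg')$. Whenever $f$ and $T(g)f$ lie in $\mathcal S$,*

$$\|T_h(g)S_hf-S_hT(g)f\|\le h^p\big(\|f\|_*+\|T(g)f\|_*\big). \tag{16}$$

*For the flow $g_t$ of an affine field $v$, we have $T_h(g_t)=\exp(-tL_v^h)$.*

**Proof:** Orthogonal conjugation preserves products, commutators and skewness. Accuracy is (b), and (16) follows by applying (a) twice. An affine flow preserves $\mathcal S$, which is therefore a core for its generator. This gives the last assertion. ∎

The bound (16) involves only the first and last images, so errors do not accumulate under repeated transformation. For example, 360 rotations by one degree return every pixel image exactly to itself.

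Over a fixed field of view, $n$ is of order $1/h$. By (c), the rotation generator there has a correction $B$ with weights $O(n^{1+\epsilon})$. Theorem 2 shows that no exponent below $1$ is possible.

### Building Invariant Kernels

Let $\mathcal G$ be a closed subgroup of the affine group. Define

$$\rho(f,f')=\inf_{g\in\mathcal G}\|f-T(g)f'\|,\qquad \rho_h(I,I')=\inf_{g\in\mathcal G}\|I-T_h(g)I'\|.$$

**Corollary 2:** *For $f,f'\in\mathcal S$,*

$$|\rho_h(S_hf,S_hf')-\rho(f,f')|\le h^p(\|f\|_*+\|f'\|_*).$$

*There is also a Lipschitz preprocessing map $\Phi$ into a Hilbert space such that $\Phi(I)=\Phi(I')$ if and only if $I'=T_h(g)I$ for some $g\in\mathcal G$.*

**Proof:** The estimate follows from (a).

To show that orbits are closed, take bounded compactly supported functions $f,f'$. If the linear part of $g$ has singular values $s_k$, estimating the overlap of the supports gives

$$|\langle T(g)f,f'\rangle|\le C\prod_k\min(s_k,s_k^{-1})^{1/2}.$$

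The inner product also vanishes when the linear part is bounded and the translation is large. By density, all matrix coefficients tend to zero as $g$ leaves compact sets. So if $T_h(g_n)I\to I'\neq0$, the sequence $g_n$ has a convergent subsequence, and $I'$ lies in the orbit of $I$. If $I'=0$, then $I=0$.

Choose a dense sequence of images $I_1,I_2,\dots$ and put

$$\Phi(I)=\Big(2^{-k}\big(\rho_h(I,I_k)-\|I_k\|\big)\Big)_{k\ge1}.$$

This map into $\ell^2$ is invariant and 1-Lipschitz. If $\Phi(I)=\Phi(I')$, density gives $\rho_h(I,I')=0$, so the orbits coincide. ∎

Using distances to template orbits is a known device (see J. Cahill, J. Iverson, D. Mixon and D. Packer, Group-invariant max filtering, arXiv:2205.14039). Theorem 3 supplies the pixel action it requires. The positive definite kernel $\exp(-\|\Phi(I)-\Phi(I')\|^2)$ is then exactly invariant, and equals $1$ only on pairs from one orbit.

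For comparison, take two band-limited Schwartz images in the plane that have the same power spectrum and lie in different affine orbits. At every sufficiently fine resolution, this kernel distinguishes their samples. By Theorem 1, no continuous affine invariant of a uniform scheme does.

### Illustrative Embodiment

For a compact group the array can be finite. Consider the pan, tilt and roll of a camera. Index the pixels by triples $m$ of nonnegative integers with sum $M\ge2$. This is a triangular array of $N=(M+1)(M+2)/2$ pixels. Define

$$(L_{kl}I)_m=\sqrt{m_k(m_l+1)}\;I_{m-e_k+e_l}-\sqrt{m_l(m_k+1)}\;I_{m+e_k-e_l}.$$

These three skew nearest-neighbor matrices are the classical Jordan–Schwinger representation. The map $I\mapsto\sum_mI_mt^m/\sqrt{m!}$ turns them into $t_k\partial_l-t_l\partial_k$, so they generate an exact action of $SO(3)$.

To read them as image transformations, put $h=1/(M+\frac32)$ and $y_k=h(m_k+\frac12)$. Place pixel $m$ at the point $z_k=\sqrt{y_k}$ of the unit sphere. With $e=e_l-e_k$ and $c(y)=\sqrt{y_ky_l}$,

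$$L_{kl}I(y)=\frac{c(y+he/2)\,I(y+he)-c(y-he/2)\,I(y-he)}{h}=2c\,\partial_eI+(\partial_ec)I+O(h^2).$$

The last equality holds for smooth data on compact parts of the open octant. The field $2c\,\partial_e$ is the rotation $z_k\partial_{z_l}-z_l\partial_{z_k}$. The scheme is therefore second-order accurate there, when each sample is weighted by the square root of its area element.

A generic form of degree $M\ge2$ has a finite stabilizer in $SO(3)$. Burges's procedure thus leaves exactly $N-3$ independent integrals on this array.

The general construction has limits. The radius $w$ obtained from Lemma 2 grows quickly with $p/\epsilon$ and has not been optimized. The finite-stencil property concerns the generators, and is not asserted for the transformations $T_h(g)$. We do not know whether $\epsilon$ can be removed at every order of accuracy on a fixed field of view.

## Claims

1. On the square grid in any dimension, the Lie algebra of all polynomial vector fields has exact conservative finite-stencil schemes of every order (Theorem 3 and Corollary 1).
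2. These schemes admit exactly invariant kernels that separate affine orbits, and their orbit distances converge to the continuum ones at that order (Corollary 2).
3. The continuous affine invariants of a uniform scheme retain no Fourier phase for images in its passband. For standard centered differences this holds for all images, already under shifts, rotation and zoom (Theorem 1).
4. On any planar grid of density bounded above and below, an exact conservative scheme for rigid motions with bounded translation weights needs a correction to its rotation generator that grows at least linearly with the field of view (Theorem 2).
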